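\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title{A short proof for totally $\Delta$-modular IPs with two non-zeros in most rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for IPs with two non-zeros in most rows}
\institute{}
\maketitle

\begin{abstract}
Kober (IPCO 2025) proved that an integer program with bounded subdeterminants
can be solved in strongly polynomial time if, outside a constant number of rows
and columns, its matrix has at most two non-zeros per row. His proof is a
reduction to the case without extra rows and columns, which was solved by
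Fiorini, Joret, Weltge \& Yuditsky. We give a short and elementary reduction.
It replaces a structure theorem for graphs, and the tree-decomposition built
from it, by a single greedy graph search.
\end{abstract}

\section{Introduction}
We consider integer programs (IPs)
\begin{equation}
  \min\,\{c^\intercal x : Mx\le b,\ x\in\Z^n\} \tag{IP}\label{eq_ip}
\end{equation}
with $M\in\Z^{m\times n}$, $b\in\Z^m$ and $c\in\Z^n$. The matrix $M$ is
\emph{totally $\Delta$-modular} if no square submatrix has a determinant of
absolute value larger than $\Delta$. For $\Delta=1$ this is total
unimodularity, and \eqref{eq_ip} reduces to linear programming. A conjecture
going back to Shevchenko~\cite{She96} asserts that \eqref{eq_ip} is solvable in
polynomial time for every fixed $\Delta$. It is open for $\Delta\ge3$, but it
holds when the rows are very sparse.

\begin{theorem}[{Fiorini, Joret, Weltge \& Yuditsky~\cite[Theorem~1]{FJWY25}}]
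\label{thm_two}
For every fixed $\Delta$, \eqref{eq_ip} can be solved in strongly polynomial
time if $M$ is totally $\Delta$-modular and no row of $M$ has more than two
non-zeros.
\end{theorem}

Kober~\cite{Kob25} extended this theorem to matrices with a constant number of
additional rows and columns, which may be dense.

\begin{problem}\label{prob_general}
Fix integers $\Delta\ge1$ and $k\ge0$. We are given an instance of
\eqref{eq_ip} with a totally $\Delta$-modular matrix $M=\smallmat{A&B\\W&D}$,
where $A$ has at most two non-zeros per row, $W$ has at most $k$ rows, and $B$
has at most $k$ columns. Find an optimal solution, or report that the instance
is infeasible or that it is unbounded.
\end{problem}

The additional columns can be removed by a standard argument. The difficulty
lies in the additional rows, that is, in the following problem.

\begin{problem}\label{prob_reduced}
Fix integers $\Delta\ge1$ and $k\ge0$. We are given a totally $\Delta$-modular
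matrix $\smallmat{A\\W}$ with column set $V$, where every row of $A$ has one or
two non-zeros and $W$ has $k$ rows. We are also given integer vectors $b,c,d$
and an integer range $X=\{-\rho,\dots,\rho\}$. Solve
$\min\,\{c^\intercal x : Ax\le b,\ Wx\le d,\ x\in X^V\}$.
\end{problem}

\subsection{Contribution}
We give a new proof of the main result of~\cite{Kob25}.

\begin{theorem}[{Kober~\cite[Theorem~4]{Kob25}}]\label{thm_main}
Problem~\ref{prob_general} can be solved in strongly polynomial time.
\end{theorem}

As in~\cite{Kob25}, we view the variables as vertices and the rows of $A$ as
edges, and we call a variable a \emph{terminal} if it occurs in $W$. There may
be many terminals, but the bound on the subdeterminants implies that a connected
set is adjacent to only few of them. Our main observation is that no further
structure is needed. Search the graph, and visit a terminal only when no other
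neighbor is available. At each such moment the \emph{entire} boundary of the
visited set consists of terminals, so it has constant size. Between two such
moments, only one variable that occurs in $W$ is visited. This leads to a
recurrence in which each step minimizes over the value of a single variable.

In comparison, the proof in~\cite{Kob25} first reduces to coefficients in
$\{0,\pm1\}$ and passes to signed graphs. It then applies a structure theorem of
Ding~\cite[Lemma~3.1]{Din17}, quantifies it through an analysis of graphs
without a $K_{1,r}$-minor, and refines the outcome to a tree-decomposition with
two types of bags. A dynamic program finally merges solutions along the tree.
We need none of these steps. The bound on the number of boundary variables that
the dynamic program remembers also drops, from $O(k^2\Delta^2)$ to
$k(2\Delta+1)$.

We use three results without proof: Tardos' algorithm for linear
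programming~\cite{Tar86}, the proximity theorem of Cook et al.~\cite{CGST86},
and Theorem~\ref{thm_two}. All three are also black boxes in~\cite{Kob25}.
Theorem~\ref{thm_two} is the case $k=0$ of Theorem~\ref{thm_main}. We do not
simplify its proof, and we apply it only to subproblems in which $W$ does not
appear.

\subsection{Background and related work}
Artmann, Weismantel \& Zenklusen~\cite{AWZ17} proved the conjecture for
$\Delta=2$. Aprile et al.~\cite{AFJ25} proved it for transposed network matrices
with a constant number of additional rows and columns. More recently,
McFarland~\cite{McF26} studied matrices with two non-zeros per row that
decompose into totally $\Delta$-modular pieces, and Fiorini et al.~\cite{FGH26}
solved the totally $\Delta$-modular instances of several classical combinatorial
problems. We know of no earlier proof of Theorem~\ref{thm_main} other than the
one in~\cite{Kob25}.

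Several of our ingredients come from earlier work. The reduction in
Section~\ref{sec:reduction} follows \cite{FJWY25,Kob25}.
Lemma~\ref{lem_neighbors} is a version for arbitrary coefficients of
\cite[Proposition~11 and Lemma~12]{Kob25}. The ideas of reading a subdeterminant
off a tree and of splitting its leaves by sign are Kober's, and he also notes
the connection to circuit imbalances~\cite{ENV22}. The states of our dynamic
program, which are boundary values together with partial sums of $Wx$, are those
of \cite{AFJ25,Kob25}. The use of partial sums for IPs with few rows goes back
to Papadimitriou~\cite{Pap81}.

Growing a vertex set while keeping its boundary small is a classical way to
bound the pathwidth of graphs that exclude a forest as a
minor~\cite{BRST91,Die95}. Hodor, La, Micek \& Rambaud~\cite[Theorem~7]{HLMR24}
proved a version of that result for graphs with terminals.
Lemma~\ref{lem_search} is an elementary relative of the case in which the forest
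is a star, and we prove it directly.

\subsection{Overview}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:reduction} passes
from Problem~\ref{prob_general} to Problem~\ref{prob_reduced}.
Section~\ref{sec:subdet} bounds the number of terminals adjacent to a connected
set, and Section~\ref{sec:struct} describes the search. The recurrence and the
proof of Theorem~\ref{thm_main} are in Section~\ref{sec:dp}. We close with two
remarks in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
For an instance of Problem~\ref{prob_reduced}, let $G$ be the multigraph on $V$
in which every row of $A$ with two non-zeros is an edge between the two
corresponding columns. We write $W_v$ for the column of $W$ indexed by $v$, and
$R:=\{v\in V: W_v\ne0\}$ for the set of \emph{terminals}.

A set $S\subseteq V$ is \emph{connected} if it is non-empty and induces a
connected subgraph of $G$. Its \emph{neighbors} are the vertices outside $S$
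that are adjacent to a vertex of $S$, and $N(S)$ is the set of these. A
constraint of $Ax\le b$ \emph{touches} $S$ if it has a non-zero coefficient on a
variable in $S$. All variables of such a constraint lie in $S\cup N(S)$.

A minimum over the empty set is $\infty$. Rounding down counts as an arithmetic
operation; it is already needed to solve $\max\{x: 2x\le\beta,\ x\in\Z\}$.

\section{Reduction}\label{sec:reduction}
Tardos' algorithm~\cite{Tar86} solves the linear relaxation of \eqref{eq_ip}
with a number of arithmetic operations that is polynomial in the encoding length
of $M$, on numbers of polynomial size. Since the entries of $M$ are bounded by
$\Delta$, it is strongly polynomial in our setting.

\begin{theorem}[Cook, Gerards, Schrijver \& Tardos~\cite{CGST86}]
\label{thm_prox}
Suppose that $M$ is totally $\Delta$-modular, that \eqref{eq_ip} is feasible,
and that $x^*$ is optimal for its linear relaxation. Then \eqref{eq_ip} has an
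optimal solution $z$ with $\|z-x^*\|_\infty\le n\Delta$.
\end{theorem}

\begin{proposition}\label{prop_reduction}
Problem~\ref{prob_general} reduces in strongly polynomial time to at most
$(2n\Delta+1)^k$ instances of Problem~\ref{prob_reduced} with $|V|\le n$ and
$\rho=n\Delta$.
\end{proposition}
\begin{proof}
Solve the linear relaxation. If it is infeasible, so is \eqref{eq_ip}. If it is
unbounded, then some integer vector $u$ has $Mu\le0$ and $c^\intercal u<0$. In
this case \eqref{eq_ip} is unbounded or infeasible, and we decide which by
starting again with $c=0$.

So let $x^*$ be optimal for the relaxation. After a translation by the integer
vector $\lfloor x^*\rfloor$, which does not change $M$, we have
$x^*\in[0,1)^n$. By Theorem~\ref{thm_prox}, we may restrict all variables to
$X=\{-n\Delta,\dots,n\Delta\}$. Try all values in $X$ for the at most $k$
variables of $B$, and move their contribution to the right-hand side. A zero row
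of $A$ now gives a constraint that either can be dropped or rules out the chosen
values. After padding $W$ with constraints $0\le0$, what remains is an instance
of Problem~\ref{prob_reduced}. We return the best solution over all choices, or
report infeasibility if there is none.
\qed
\end{proof}

From now on we fix an instance of Problem~\ref{prob_reduced} and put
$h:=k(2\Delta+1)$.

\section{Subdeterminants}\label{sec:subdet}
\begin{lemma}\label{lem_neighbors}
Every connected set $S\subseteq V$ satisfies $|N(S)\cap R|\le h$.
\end{lemma}
\begin{proof}
Let $w$ be a row of $W$ and let $L:=\{v\in N(S): w_v\ne0\}$. It suffices to show
that $|L|\le2\Delta+1$, and we may assume $L\ne\emptyset$.

Take a spanning tree of $G[S]$, and attach every vertex of $L$ to it by one edge
of $G$. Call the resulting tree $T$. Every edge $uv$ of $T$ is a row of $A$, and
so defines an equation $\alpha g_u+\beta g_v=0$ with $\alpha,\beta\ne0$. Any
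value at one vertex propagates along $T$ to a unique solution
$g\in\R^{S\cup L}$ of these equations. We start with a non-zero value, so that
$g$ has no zero entry. Choose $r\in L$ with $|g_r|$ smallest, and scale $g$ so
that $g_r=1$. Then $|w_vg_v|\ge1$ for all $v\in L$. We claim that
\begin{equation}\label{eq_sigma}
  \sigma(U):=\sum_{v\in U}w_vg_v\in[-\Delta,\Delta]
  \qquad\text{whenever } S\cup\{r\}\subseteq U\subseteq S\cup L .
\end{equation}

Indeed, $T[U]$ is a tree. Let $Q$ be the square submatrix of $\smallmat{A\\W}$
with columns $U$ whose rows are the $|U|-1$ edges of $T[U]$, followed by $w$.
For every $v\in U\setminus\{r\}$, add $g_v$ times column $v$ to column $r$. This
turns column $r$ into $(0,\dots,0,\sigma(U))^\intercal$. Hence
$|\det Q|=|\sigma(U)|\cdot|\det Q'|$, where $Q'$ is $Q$ without row $w$ and
column $r$. The integer matrix $Q'$ is non-singular, because a solution of the
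edge equations of $T[U]$ that vanishes at $r$ vanishes everywhere. Thus
$|\sigma(U)|\le|\det Q|\le\Delta$, which is~\eqref{eq_sigma}.

Now split $L\setminus\{r\}$ into $L^+$ and $L^-$ according to the sign of
$w_vg_v$. Then
\[
  |L|-1\le\sum_{v\in L\setminus\{r\}}|w_vg_v|
  =\sigma(S\cup\{r\}\cup L^+)-\sigma(S\cup\{r\}\cup L^-)\le2\Delta ,
\]
as required.
\qed
\end{proof}

\section{Structure}\label{sec:struct}
We grow a set of vertices in rounds, starting from $S_0:=\emptyset$. As long as
$S_{i-1}\ne V$, round $i$ enlarges $S_{i-1}$ to $S_i$ in two steps.
\begin{enumerate}[label=\arabic*.]
  \item Add a neighbor $v_i$ of $S_{i-1}$. If there is none, add any vertex
        $v_i\notin S_{i-1}$.
  \item While the current set has a neighbor that is not a terminal, add such a
        neighbor.
\end{enumerate}
The search ends with $S_q=V$ for some $q\le|V|$. Write $N_i:=N(S_i)$, and let
$C_i$ be the set of vertices added in the second step of round $i$. Thus $S_i$
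is the disjoint union of $S_{i-1}$, $\{v_i\}$ and $C_i$, and $C_i$ contains no
terminal.

\begin{lemma}\label{lem_search}
For $1\le i\le q$, we have $N_{i-1}\subseteq N_i\cup\{v_i\}$ and $|N_i|\le h$.
\end{lemma}
\begin{proof}
We have $N_0=\emptyset$, and the second step ensures that $N_1,\dots,N_q$
consist of terminals. Hence a vertex of $N_{i-1}$ other than $v_i$ is not added
in round $i$, and remains a neighbor. This proves the inclusion.

The search adds a non-neighbor only when the current set has no neighbors, that
is, when it is a union of components of $G$. Therefore $S_i$ consists of some
whole components and a connected subset $S$ of the component entered last. So
$N_i=N(S)\subseteq R$, and Lemma~\ref{lem_neighbors} gives $|N_i|\le h$.
\qed
\end{proof}

\section{Dynamic Program}\label{sec:dp}
We compute the best assignment to $S_i$, given the values on its boundary and
its contribution to $Wx$.

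\begin{definition}\label{def_tables}
Let $0\le i\le q$, $y\in X^{N_i}$ and $s\in\Z^k$. We define $F_i(y,s)$ as the
minimum of $\sum_{v\in S_i}c_vx_v$ over all $x\in X^{S_i\cup N_i}$ that agree
with $y$ on $N_i$, satisfy the constraints of $Ax\le b$ that touch $S_i$, and
have $\sum_{v\in S_i}x_vW_v=s$.

For $i\ge1$ and $t\in X$, we define the \emph{local value} $H_i(y,t)$ as the
minimum of $c_{v_i}t+\sum_{v\in C_i}c_vx_v$ over all
$x\in X^{C_i\cup\{v_i\}\cup N_i}$ that agree with $y$ on $N_i$, have
$x_{v_i}=t$, and satisfy the constraints of $Ax\le b$ that touch $S_i$ but not
$S_{i-1}$.
\end{definition}

The value $F_0(\emptyset,s)$ is $0$ for $s=0$ and $\infty$ otherwise. Since
every constraint of $Ax\le b$ touches $S_q=V$, the optimal value of
Problem~\ref{prob_reduced} is $\min\{F_q(\emptyset,s): s\le d\}$.

Given $y\in X^{N_i}$ and $t\in X$, extend $y$ by the value $t$ at $v_i$, and let
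$y^t$ be the restriction of the result to $N_{i-1}$. This is well-defined by
Lemma~\ref{lem_search}.

\begin{lemma}\label{lem_recurrence}
For $1\le i\le q$, $y\in X^{N_i}$ and $s\in\Z^k$,
\begin{equation}\label{eq_recurrence}
  F_i(y,s)=\min_{t\in X}\,\bigl\{H_i(y,t)+F_{i-1}(y^t,\,s-tW_{v_i})\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $x_{v_i}=t$ in the problem that defines $F_i(y,s)$. The variables that
remain free are those in $S_{i-1}$ and those in $C_i$. A constraint that touches
$S_{i-1}$ has all its variables in $S_{i-1}\cup N_{i-1}$, and the ones in
$N_{i-1}$ are fixed to $y^t$. The other constraints that touch $S_i$ have no
variable in $S_{i-1}$. Since $C_i$ contains no terminal, the equation involving
$s$ becomes $\sum_{v\in S_{i-1}}x_vW_v=s-tW_{v_i}$. So the problem splits into
two independent problems, one on $S_{i-1}$ and one on $C_i\cup\{v_i\}$. Their
optimal values are $F_{i-1}(y^t,s-tW_{v_i})$ and $H_i(y,t)$.
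\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_reduction}, it suffices to solve
Problem~\ref{prob_reduced} with $|V|\le n$ and $\rho=n\Delta$. Run the search of
Section~\ref{sec:struct}. By Lemma~\ref{lem_search}, there are at most
$n(2\rho+1)^{h+1}$ local values $H_i(y,t)$. Once $y$ and $t$ are substituted,
each is given by an IP in the variables $C_i$ (a mere feasibility check if
$C_i=\emptyset$). The matrix of this IP is a submatrix of $A$, together with
signed unit rows for the bounds $-\rho\le x_v\le\rho$. It has at most two
non-zeros per row, and expanding along the unit rows shows that it is totally
$\Delta$-modular. Hence Theorem~\ref{thm_two} yields all local values, and
solutions attaining the finite ones.

The entries of $W$ are at most $\Delta$ in absolute value, so $F_i(y,s)=\infty$
unless $\|s\|_\infty\le n\Delta\rho$. We compute the remaining values
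from~\eqref{eq_recurrence}, for $i=1,\dots,q$ in turn. In total, at most
\[
  n\,(2\rho+1)^{h+1}\,(2n\Delta\rho+1)^k
\]
terms are evaluated, which is polynomial in $n$. We then take the minimum of
$F_q(\emptyset,s)$ over $s\le d$. If it is $\infty$, the instance is infeasible.
Otherwise we trace the minimizers in~\eqref{eq_recurrence} backwards, and
combine the corresponding local solutions into an optimal solution.

The number of arithmetic operations is polynomial in $n$ and $m$. The right-hand
sides of the local IPs and the finite table entries are integer combinations of
entries of $A$, $b$ and $c$ with coefficients bounded by $\rho$, so they have
polynomial size. Thus the algorithm is strongly polynomial.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
If $A$ is totally unimodular, then the local IPs can be solved as linear
programs, and Theorem~\ref{thm_two} is not needed. If in addition $\rho$ is
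bounded in terms of $k$ and $\Delta$, as it is for $0/1$ variables, then the
count above gives a running time of $f(k,\Delta)\cdot n^k\cdot\mathrm{poly}(n,m)$
for Problem~\ref{prob_reduced}. These are the two conditions from which the
fixed-parameter algorithms in~\cite{Kob25} are derived, the second one by means
of a proximity theorem from~\cite{AFJ25}.

The proof of Lemma~\ref{lem_neighbors} relies on the fact that, in an equation
with two variables, either variable determines the other. It does not carry over
to matrices with two non-zeros in most \emph{columns}, the case left open
in~\cite{Kob25}.

\end{document}
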